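# A sharp boundary for recovering heterogeneous sparsity by validation-tuned quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Het-QR method selects covariates at several quantile levels and allows a covariate to be active at only some of them. Its existing theory uses a deterministic tuning parameter. This paper determines how far that theory extends when the parameter is chosen from a fine geometric grid on an independent validation sample of size $\rho n$. The results concern the global minimizer, with $p=n^{\alpha+o(1)}$ bounded and well-conditioned covariates, $0<\alpha<1/6$, regular densities, and nonzero slopes of size at least $n^{-1/4}$.

If the number $d_n$ of partially active covariates is at most a small power of $p$, selection is consistent for every fixed $\rho>0$, but asymptotic normality fails. The exact power is found for orthonormal designs in which the densities at the quantiles are free of the covariates and the partially active covariates share one inactive level. For the two outer quartiles with equal densities, it is $\sqrt6/9$. Above this power, the probability of correct selection is asymptotically below $1/2$ for every fixed $\rho$. Its limit, and the limit law of the number of false selections, are expressed through Brownian motion.

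## 1. Introduction

A genomic feature may affect one part of the distribution of a quantitative trait and leave the rest unchanged. He et al. (2016) called this heterogeneous sparsity. They proposed Het-QR, which combines the check losses at several levels with an adaptively weighted group bridge penalty (Huang et al., 2009). For $p\asymp n^{\alpha_1}$ covariates and $s_n\asymp n^{\alpha_0}$ nonzero slopes, with $0<\alpha_0<\alpha_1<1/6$, they gave conditions on the tuning parameter for selection consistency and asymptotic normality.

In their simulations, the tuning parameter instead minimizes the check loss on a second sample of size $10n$. The selected models are very accurate. In their first experiment the true model size is 9, and the average selected size falls from 9.6 to 9.3 as $p$ grows from 6 to 100. It is therefore natural to ask whether the two theorems hold for the estimator tuned in this way.

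Earlier work on selection by prediction error falls into two classes. The first class shows that it overfits. Leng et al. (2006) proved this for the lasso, and Wang et al. (2007) for SCAD tuned by generalized cross-validation. Information criteria are the usual remedy; see Lee et al. (2014) for quantile regression.

The second class seeks conditions for consistency. Shao (1993) showed that, for least squares in fixed dimension, the validation sample must dominate the training sample. Feng and Yu (2019) proved consistency in high dimension under such a split, and Bousselmi and Ciuperca (2026) studied expectile regression. Yang (2007) showed that domination is unnecessary when the competing procedures converge at different rates, and our positive result uses a related idea. Meinshausen (2007) conjectured consistency for the cross-validated relaxed lasso.

We show that both behaviors occur for Het-QR, and that the amount of heterogeneity decides between them. As the penalty decreases, an irrelevant covariate enters with a jump, a known feature of bridge penalties (Knight and Fu, 2000). When $p$ is large, so is the jump, and validation rejects it. A zero coefficient of a relevant covariate can instead enter continuously, and validation often accepts it.

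For the global minimizer, under the conditions of Section 3, we prove consistency at every fixed validation ratio when few covariates are partially active. In an orthonormal model we locate the exact boundary and find the limit laws beyond it. Examples place the boundary inside the range $0<\alpha_0<\alpha_1<1/6$. To our knowledge, neither the boundary nor these laws have appeared before.

Section 2 defines the estimator, Section 3 states the theorems, and Section 4 gives examples. The proofs are in the Appendix.

## 2. Method

### 2.1. Data and Model

Fix $M\ge2$ levels $0<\tau_1<\dots<\tau_M<1$. With $U=(1,Z^T)^T$ and $Z\in\mathbb R^p$, assume
$$Q_{\tau_m}(Y|Z)=U^T\theta_m^*,\qquad \theta_m^*=(\gamma^*_{m0},\dots,\gamma^*_{mp})^T .$$
For $1\le j\le p$, let $k_j$ be the number of levels at which $\gamma^*_{mj}\ne0$. Covariate $j$ is *null* if $k_j=0$ and *partially active* if $0<k_j<M$. Put $s_n=\sum_jk_j$, and let $d_n$ count the partially active covariates.

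For an i.i.d. training sample of size $n$, let
$$Q_n(\theta)=\sum_{m=1}^M\sum_{i=1}^n(Y_i-U_i^T\theta_m)\{\tau_m-1(Y_i<U_i^T\theta_m)\},$$
and let $\tilde\theta$ minimize $Q_n$. The Het-QR estimator $\hat\theta(\lambda)$ minimizes
$$Q_n(\theta)+n\lambda\sum_{j=1}^p\Big(\sum_{m=1}^M|\gamma_{mj}|/|\tilde\gamma_{mj}|\Big)^{1/2}.\tag{1}$$
A slope with $\tilde\gamma_{mj}=0$ is held at zero.

We take a global minimizer, chosen measurably from the training data. Some choice has to be specified, because the best intercept-only fit is a local minimizer for every $\lambda>0$.

### 2.2. Tuning

Let $Q_n'$ be the same loss on an independent sample of size $\rho n$ from the same population, with $\rho>0$ fixed. We use the grid
$$\Lambda_n=\{n^{-2}(1+h_n)^l:l=0,1,\dots\}\cap(0,1],$$
where $h_n\log n\to0$ and $\log(1/h_n)=o(\log n)$. An example is $h_n=(\log n)^{-2}$.

Let $\hat\lambda$ minimize $Q_n'\{\hat\theta(\lambda)\}$ over $\Lambda_n$, and put $\hat\theta=\hat\theta(\hat\lambda)$. Denote by $\mathcal C_n$ the event that $\hat\theta$ and $\theta^*$ have the same set of nonzero slopes.

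## 3. Theoretical Properties

Let $I$ index the intercepts and the nonzero slopes, and let $II$ index the zero slopes. Define
$$\Sigma_0=(\tau_l\wedge\tau_m-\tau_l\tau_m)_{l,m},\qquad \Sigma=\Sigma_0\otimes E(UU^T),$$
$$B=\mathrm{Diag}(B_1,\dots,B_M),\qquad B_m=E\{f(U^T\theta_m^*|Z)UU^T\},$$
where $f(y|z)$ is the conditional density. Let $B_I$ and $\Sigma_I$ be the principal submatrices on $I$. The oracle covariance is $V_I=B_I^{-1}\Sigma_IB_I^{-1}$.

Let $v\in\mathbb R^I$ have entries $1/(2k_j^{1/2}\gamma^*_{mj})$ at the slopes and zero at the intercepts. Put $e=v/\|v\|$, where $\|\cdot\|$ is the Euclidean norm.

The distribution may depend on $n$. We assume the following for a fixed constant $A$.

- **(C1)** Within distance $1/A$ of each $Q_{\tau_m}(Y|z)$, the density $f(\cdot|z)$ lies in $[1/A,A]$ and is $A$-Lipschitz.
- **(C2)** $|Z_j|\le A$ for all $j$, and the eigenvalues of $E(UU^T)$ lie in $[1/A,A]$.
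- **(C3)** $p=n^{\alpha+o(1)}$ with $0<\alpha<1/6$, and $1\le s_n\le p/2$.
- **(C4)** Every nonzero slope satisfies $n^{-1/4}\le|\gamma^*_{mj}|\le A$.

Under these conditions, a deterministic $\lambda\in[(\log n)^2/n,\,2(\log n)^2/n]$ gives consistent selection and the oracle normal limit (Lemma 2 in the Appendix). The failures below are therefore caused by the tuning.

**Theorem 1.** *Assume (C1)–(C4). There is $a_0>0$, depending only on $A$ and the levels, such that if $d_n\le p^{a_0}$, then for every fixed $\rho>0$:*

*(a) $P(\mathcal C_n)\to1$;*

*(b) with $N_1,N_2$ independent standard normal variables,*
$$\frac{n^{1/2}e^T(\hat\theta_I-\theta_I^*)}{(e^TV_Ie)^{1/2}}\ \to_d\ \min(N_1,\rho^{-1/2}N_2).$$

Theorem 1 shows that selection consistency survives validation tuning, even when the validation sample is much smaller than the training sample. The oracle normal limit does not survive.

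To find the largest admissible power of $p$, we consider the following model.

- **(O)** $E(UU^T)$ is the identity, and $f(U^T\theta_m^*|Z)=f_m$ for fixed constants $f_m$. Every partially active covariate is inactive at the same single level $m_0$. Moreover, $d_n\ge1$ and $\log d_n/\log p\to a$.

Write $\tau=\tau_{m_0}$ and $f=f_{m_0}$, and define
$$\sigma_0=\sup_{w\in[0,1]^M\setminus\{0\}}\frac{\lambda_{\max}\big[\Sigma_0\,\mathrm{Diag}\{(w_m-w_m^2/2)/f_m\}\big]}{(w_1+\dots+w_M)^{1/2}},$$
$$\sigma_1=\frac{2(M-1)^{1/2}\tau(1-\tau)}{f},\qquad a^*=\frac{\sigma_0}{\sigma_1}.$$

**Theorem 2.** *Assume (C1)–(C4) and (O). If $a<a^*$, both conclusions of Theorem 1 hold for every fixed $\rho>0$.*

For the other side of the boundary, let $W$ be a standard Brownian motion and put
$$X(r)=\int_0^r\frac{W(y)}{y}\,dy,\qquad \Gamma=\max_{r\ge0}\{X(r)-r\}.$$
Almost surely $0<\Gamma<\infty$, and the maximum is attained at a unique point $r^*$. Let $N$ be standard normal and independent of $W$, with positive part $N_+$. Define
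$$\beta=\frac{2M-2}{2M-3},\qquad \kappa_n=\frac{f\,e^TV_Ie}{\tau(1-\tau)\,e^TB_I^{-1}e}.$$

**Theorem 3.** *Assume (C1)–(C4) and (O), with $a>a^*$ and $\kappa_n\to\kappa$. For every fixed $\rho>0$:*

*(a) with probability tending to one, every nonzero slope is selected and no null covariate is selected;*

*(b) $P(\mathcal C_n)\to P\{2\Gamma<(1+\rho)\kappa N_+^2\}$, which lies strictly between $0$ and $1/2$;*

*(c) the number $\mathrm{FP}_n$ of falsely selected slopes satisfies*
$$\frac{\mathrm{FP}_n}{\log d_n}\ \to_d\ \frac{r^*}{2\beta^2\rho}\,1\{2\Gamma>(1+\rho)\kappa N_+^2\}.$$

Theorem 3 shows that the method still finds the right covariates, but more often than not it misjudges the levels at which they act. The sequence $\kappa_n$ is bounded away from zero and infinity. Passing to subsequences therefore gives $\limsup P(\mathcal C_n)<1/2$ without assuming that $\kappa_n$ converges. The boundary does not depend on $\rho$, and the limit in (b) increases only to $1/2$ as $\rho\to\infty$.

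## 4. Examples

We first construct a model satisfying all the conditions. Let the $Z_j$ be independent random signs, and let $\epsilon$ be an independent uniform variable on $(0,1)$. Choose a smooth function $b$ on $[0,1]$ with $|b'|\le1/2$, with $b'(\tau_m)=0$ for all $m$, and with $b(\tau_m)=0$ exactly when $m=m_0$. Set
$$Y=\epsilon+\frac{b(\epsilon)}{d_n}\sum_{j\le d_n}Z_j,\qquad d_n=\lfloor n^{\alpha_0}\rfloor,\quad p=\lfloor n^{\alpha_1}\rfloor,$$
where $0<\alpha_0<\alpha_1<1/6$.

The derivative of $Y$ in $\epsilon$ lies in $[1/2,3/2]$ and equals one at each $\tau_m$. All conditional quantiles are thus linear, and (C1)–(C4) and (O) hold for large $n$, with $f_m=1$ and $a=\alpha_0/\alpha_1$.

Next we evaluate $a^*$ when the $f_m$ are equal. Their common value cancels, so we take it to be one.

**Levels $1/4,3/4$.** Here $\sigma_1=3/8$. Put $c_m=w_m-w_m^2/2$, and by symmetry take $c_1\ge c_2$. The largest row sum bounds the eigenvalue in $\sigma_0$ by $(3c_1+c_2)/16$, with equality when $w_2=0$.

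Given $w_1+w_2=x$, the maximum of $3c_1+c_2$ is $3(x-x^2/2)$ for $x\le2/3$, and $2-\frac38(2-x)^2$ for $x\ge2/3$. After division by $x^{1/2}$, the first expression increases and the second decreases. The supremum is therefore attained at $w=(2/3,0)$, and
$$a^*=\tfrac12(2/3)^{3/2}=\sqrt6/9\approx0.272.$$
In the model above $\kappa=1$. With $\rho=10$, the probability of correct selection tends to one if $\alpha_0/\alpha_1<\sqrt6/9$. It tends to $P(2\Gamma<11N_+^2)<1/2$ if $\alpha_0/\alpha_1>\sqrt6/9$.

**Levels $1/4,1/2,3/4$ with $m_0=1$.** These levels and this pattern appear in the simulations of He et al. (2016). Here $\sigma_1=3\sqrt2/8$. The choice $w=(0,2/3,0)$ gives $\sigma_0\ge\sqrt6/18$. Bounding the eigenvalue by the trace gives
$$\sigma_0\le\tfrac14\max_{x>0}\,(x-x^2/6)/x^{1/2}=\sqrt2/6.$$
Hence $1/4<a^*\le4/9$.

## 5. Discussion

Under validation tuning, the selection consistency of Het-QR holds on part of the range $0<\alpha_0<\alpha_1<1/6$, and cannot be extended to all of it. The obstacle is the within-group sparsity that the method is designed to recover. Null covariates help, because they force a penalty large enough to remove the zeros within active groups. In the examples, adding pure noise covariates can raise the limiting probability of correct selection from below $1/2$ to one.

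We have not treated the critical case $a=a^*$, the exact boundary for correlated designs, or $p>n$. The results concern the global minimizer of (1), which an iterative algorithm need not return. They are asymptotic, and we make no claim about their accuracy at the sample sizes of the published simulations.

## Appendix

### Notation and lemmas

Constants $c,C>0$ may change from line to line, and $\varepsilon_n$ denotes a bound of the form $n^{-c}$. Random inequalities hold on an event whose probability tends to one, uniformly in $\lambda$. We write $\|x\|_H^2=x^THx$. Put
$$R=p^{1/2}\log n,\qquad \eta=pn^{-1/4}(\log n)^2,\qquad \delta=Rn^{-1/4}.$$
By (C3), $R\eta+R^2\delta\le\varepsilon_n$.

Let $u=n^{1/2}(\theta-\theta^*)$ and $\mu=n\lambda$. Define
$$F(u)=Q_n(\theta)-Q_n(\theta^*),\qquad F'(u)=\rho^{-1}\{Q'_n(\theta)-Q'_n(\theta^*)\}.$$
Let $\mathcal P(u)$ be the sum over $j$ in (1), so that the rescaled estimator $\hat u(\lambda)$ minimizes $F+\mu\mathcal P$. Let $z=n^{1/2}(\tilde\theta-\theta^*)$, and let $z'$ minimize $F'$. The eigenvalues of $B$ and of $V=B^{-1}\Sigma B^{-1}$ lie in $[c,C]$.

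The first lemma is an expansion of a standard type (compare He and Shao, 2000).

**Lemma 1.** *Fix $C_0\ge1$. For $\|u\|\le C_0R$, every subgradient of $F$ at $u$ is within $\eta$ of $B(u-z)$. For $\|u\|\ge R$, we have $F(u)\ge cR\|u\|$. The same statements hold for $F'$ and $z'$.*

*Moreover, on a suitable probability space,*
$$\|z-G\|+\|z'-G'\|\le\varepsilon_n,$$
*where $G\sim N(0,V)$, $G'\sim N(0,V/\rho)$, and $G'$ is independent of $G$ and the training sample.*

**Proof.** Let $S$ stack the vectors $n^{-1/2}\sum_i\{\tau_m-1(Y_i\le U_i^T\theta_m^*)\}U_i$. Then $\|S\|=O_p(p^{1/2})$. Fix $m$, a point $u$ in the ball and a unit vector $b$, and consider
$$n^{-1/2}\sum_i b^TU_i\{1(Y_i\le U_i^T\theta_m)-1(Y_i\le U_i^T\theta_m^*)\}.$$
Its mean is $b^TB_mu_m+O(p^{1/2}R^2n^{-1/2})$. Before scaling, the summands are bounded by $Cp^{1/2}$ and have variance at most $Cp^{1/2}Rn^{-1/2}$.

Take an $n^{-2}$-net for $u$ and a $1/2$-net for $b$. Their product has at most $n^{Cp}$ points. By Bernstein's inequality, the deviations from the mean are at most $Cpn^{-1/4}\log n$ at all these points.

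At each net point, the number of residuals of absolute value at most $n^{-2}$ is binomial with mean $O(1/n)$. By a union bound, it is at most $Cp$ at all net points. Only these observations matter in passing to a nearby $u$ or in choosing a subgradient, and they contribute $O(p^{3/2}n^{-1/2})$. Every subgradient is therefore $Bu-S+o(\eta)$.

Integration gives $F\ge cR^2$ on the sphere of radius $R$, and convexity gives the growth bound. Hence $\|z\|<R$ and $Bz=S+o(\eta)$, which proves the expansion. The argument for $F'$ is the same.

Finally, we use Yurinskii's coupling (Pollard, 2002, Chapter 10). It states that a sum of independent centered vectors $\xi_i\in\mathbb R^d$ can be coupled within $3y$ of a Gaussian vector with the same covariance, except with probability at most $Cb_0(1+|\log b_0|/d)$. Here $b_0=dy^{-3}\sum_iE\|\xi_i\|^3$. For $S$ and $y=n^{-1/40}$, we have $b_0\le Cp^{5/2}n^{-1/2}y^{-3}\to0$. Apply this to the two samples independently. □

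Put $\zeta=z_{II}$, $\zeta'=z'_{II}$ and $H=B_{II}-B_{II,I}B_I^{-1}B_{I,II}$. The eigenvalues of $H$ lie in $[c,C]$, so Lemma 1 gives
$$\|\zeta\|_\infty+\|H\zeta\|_\infty+\|\zeta'\|_\infty\le C(\log n)^{1/2}.\tag{2}$$

Let $Kx$ be the vector with $II$-part $x$ and $I$-part $-B_I^{-1}B_{I,II}x$. Then $(BKx)_I=0$ and $K^TBK=H$. The vectors $\bar z=z-K\zeta$ and $\bar z'=z'-K\zeta'$ are supported on $I$, and we identify such vectors with their $I$-parts. Since $\bar z=B_I^{-1}(Bz)_I$, they are within $\varepsilon_n$ of independent $N(0,V_I)$ and $N(0,V_I/\rho)$ vectors.

Every $u$ can be written as $\bar z+Kx+\Delta$, with $x=u_{II}$ and $\Delta$ supported on $I$. Then
$$\begin{aligned}\|u-z\|_B^2&=\|x-\zeta\|_H^2+\|\Delta\|_B^2,\\ \|u-z'\|_B^2&=\|x-\zeta'\|_H^2+\|\bar z-\bar z'+\Delta\|_B^2.\end{aligned}\tag{3}$$
From now on, $x$ and $\Delta$ refer to $\hat u(\lambda)$.

Write $x=\zeta\circ w$ coordinatewise, with $w_{mj}=0$ if $\zeta_{mj}=0$. Let $|w_j|$ be the sum of $|w_{mj}|$ over the zero slopes of covariate $j$. Define
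$$\pi_j(w)=(k_j+|w_j|)^{1/2}-k_j^{1/2},\qquad \pi=\sum_j\pi_j,\qquad g(x)=x^TH\zeta-\tfrac12\|x\|_H^2.$$
Note that $\pi_j\ge c\min(1,|w_j|)$.

Put $t=\mu\|v\|n^{-1/2}$, so that $t\le\mu\delta$ by (C4). The validation criterion is, up to centering and scaling,
$$D(\lambda)=F'\{\hat u(\lambda)\}-F'(\bar z).$$
Call $\lambda$ *regular* if $\|\hat u(\lambda)\|\le R$. By (C4), a regular $\lambda$ selects every nonzero slope.

**Lemma 2.** *Every $\lambda$ with $t\le\log n$ is regular. So is $\hat\lambda$, and $D(\hat\lambda)\le o_p(1)$. For regular $\lambda$, the following hold.*

*(i) For every $x^\circ=\zeta\circ w^\circ$ with $\|x^\circ\|\le2R$,*
$$\begin{aligned}g(x)-\mu\pi(w)\ge{}& g(x^\circ)-\mu\pi(w^\circ)-C(\eta+\mu\delta)\|x-x^\circ\|\\&-C\mu\delta\sum_j|\pi_j(w)-\pi_j(w^\circ)|.\end{aligned}\tag{4}$$
*If $x^\circ$ is obtained from $x$ by zeroing the coordinates of the covariates in a set $\mathcal J$, then*
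$$g(x)-g(x^\circ)\ge\{(1-\varepsilon_n)\mu-\varepsilon_n\}\sum_{j\in\mathcal J}\pi_j(w).\tag{5}$$

*(ii) If $\mu\le(\log n)^2$, then*
$$D(\lambda)=\tfrac12\|x\|_H^2-x^TH\zeta'+O(\varepsilon_n).\tag{6}$$

*(iii) If $\mu\ge(\log n)^2$, then $x=0$. Whenever $x=0$, we have $\Delta=-tB_I^{-1}e+O(\varepsilon_n)$ and*
$$D(\lambda)=-t\,e^T(\bar z-\bar z')+\tfrac12t^2e^TB_I^{-1}e+O(\varepsilon_n).\tag{7}$$

**Proof.** Let $A_j(u)$ be the sum of $|\gamma_{mj}|/|\tilde\gamma_{mj}|$ over the truly nonzero slopes of covariate $j$. Then $\mathcal P=\sum_j(A_j+|w_j|)^{1/2}$. On balls of radius $CR$, (C4) gives $A_j=k_j\{1+O(\delta)\}$.

The inequality $y^{1/2}-y_1^{1/2}\le|y-y_1|/y^{1/2}$ yields $\mu\{\mathcal P(u)-\mathcal P(0)\}\ge-Ct\|u\|$ for all $u$. By the growth bound in Lemma 1, $t\le\log n$ implies regularity.

For (i), compare $\hat u$ with $\hat u+K(x^\circ-x)$. By Lemma 1 and (3), $F$ changes by $g(x)-g(x^\circ)+O(\eta\|x-x^\circ\|)$. The change in the $A_j$ alters $\mathcal P$ by at most $C\delta\|x-x^\circ\|$. The change in $w_j$ alters the $j$th term by $\{1+O(\delta)\}\{\pi_j(w^\circ)-\pi_j(w)\}$. Global optimality gives (4).

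The coordinates of $x$ belonging to covariate $j$ have norm at most $R\min(1,|w_j|)\le CR\pi_j$. Substituting this in (4) gives (5).

By (2) and $\|x\|_H^2\ge c\|x\|^2$,
$$g(x)\le C\log n\sum_j\min(1,|w_j|)\le C(\log n)\pi(w).$$
Thus (5) with $x^\circ=0$ forces $x=0$ when $\mu\ge(\log n)^2$.

The penalty is differentiable in the $I$-coordinates at $\hat u$. The gradient of $\mu\mathcal P$ in these coordinates has norm at most $Ct$, and equals $te+O(t\delta)$ when $x=0$. Stationarity and Lemma 1 show that $B_I\Delta$ is within $\eta$ of minus this gradient.

For $\mu\le(\log n)^2$, this gives $R\|\Delta\|\le\varepsilon_n$. For $x=0$, it gives $t\le CR$ and $\Delta=-tB_I^{-1}e+O(\eta+R\delta)$. Lemma 1 and (3) also give
$$D(\lambda)=\tfrac12\|x\|_H^2-x^TH\zeta'+(\bar z-\bar z')^TB\Delta+\tfrac12\|\Delta\|_B^2+O(R\eta).$$
Equations (6) and (7) follow.

Finally, take a grid point with $(\log n)^2\le\mu\le2(\log n)^2$. It has $t\to0$, so it is regular, with $D=o_p(1)$ and $F'(\hat u)=O_p(p)$. An irregular $\lambda$ has $F'(\hat u)\ge cR^2$ and cannot be chosen. □

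**Lemma 3.** *At $\lambda=\hat\lambda$, we have $\|x\|^2=o_p(\log n)$.*

**Proof.** The vectors $x$ depend only on the training data, and $\log|\Lambda_n|=o(\log n)$. Lemma 1 and a Gaussian union bound give $|x^TH\zeta'|\le\|x\|\,o_p\{(\log n)^{1/2}\}$, uniformly over the grid.

Fix $c>0$. A regular $\lambda$ with $\|x\|^2\ge c\log n$ has $\mu<(\log n)^2$. By (6), it has $D(\lambda)\ge c'\log n$ for some $c'>0$. But $D(\hat\lambda)\le o_p(1)$. □

We now define two penalty levels. The first governs the continuous entry of a zero slope within an active group:
$$\Psi=\max_{(m,j)\in II,\ k_j\ge1}2k_j^{1/2}|\zeta_{mj}(H\zeta)_{mj}|,$$
with $\Psi=0$ if $d_n=0$. The second, $\Phi$, is the supremum of $g(\zeta\circ w)/\pi(w)$ over nonzero $w$ with $\|w\|_\infty\le1$ that are supported on one null covariate.

**Lemma 4.** *Suppose that, for some $\varepsilon\in(0,1)$ and some deterministic $\nu\asymp\log n$,*
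$$P\{\Psi\le(1-\varepsilon)\nu,\ \Phi>(1+\varepsilon)\nu\}\to1.$$
*Then both conclusions of Theorem 1 hold.*

**Proof.** We show that every regular $\lambda$ has either $x=0$ or $\|x\|^2\ge c\log n$. Lemma 3 then gives conclusion (a).

*Case $\mu\ge\nu$.* Suppose $x\neq0$, and put $g_j=\sum_m|x_{mj}(H\zeta)_{mj}|$. Since $g(x)\le\sum_jg_j$, (5) gives a covariate with $w_j\ne0$ and
$$g_j\ge(1-\varepsilon/2)\nu\pi_j.$$
If $k_j=0$, then $g_j\le C(\log n)\pi_j^2$ by (2). If $k_j\ge1$, then
$$g_j\le\frac{\Psi|w_j|}{2k_j^{1/2}}\le(1-\varepsilon)\nu\,\pi_j(1+\pi_j/2).$$
In both cases $\pi_j\ge c$, so $g_j\ge c\log n$. By (2), $\|x\|^2\ge c\log n$.

*Case $\mu<\nu$.* Choose $w^\circ$ in the definition of $\Phi$ with $g(x^\circ)>(1+\varepsilon)\nu\pi(w^\circ)$. The bound just used for $k_j=0$ gives $\pi(w^\circ)\ge c$. Hence
$$g(x^\circ)-\mu\pi(w^\circ)\ge c\log n.$$
Applying (4) with the zero competitor gives $\mu\pi(w)\le CR^2$. The error terms in (4) are therefore $o(1)$ for both competitors $x^\circ$ and $2x$.

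The first competitor gives $g(x)-\mu\pi(w)\ge c\log n$. For the second, $g(2x)=2g(x)-\|x\|_H^2$ and $\pi(2w)\le2\pi(w)$. It follows that
$$\|x\|_H^2\ge g(x)-\mu\pi(w)-o(1)\ge c\log n.$$

For conclusion (b), we now know that (7) applies at $\hat\lambda$. Consider the grid values of $t$ with $\mu\ge(\log n)^2$. The smallest tends to zero, the largest is at least $cn^{1/2}$, and consecutive ratios tend to one. They become dense in $[0,\infty)$, so the chosen value satisfies
$$\hat t\,e^TB_I^{-1}e=\{e^T(\bar z-\bar z')\}_++o_p(1).$$
Consequently, $e^T\hat u_I=\min(e^T\bar z,e^T\bar z')+o_p(1)$, which proves (b). □

### Proof of Theorem 1

A Gaussian union bound over at most $Md_n$ coordinates gives $\Psi\le C_1\log(2+d_n)+O_p(1)$. We show that $\Phi\ge c_1\log p$. Both constants depend only on $A$ and the levels.

Fix a null covariate $j$. Take $w$ supported on $(1,j)$, with the sign of $\zeta_{1j}(H\zeta)_{1j}$ and with absolute value $c\min\{1,|(H\zeta)_{1j}/\zeta_{1j}|\}$ for a small $c$. This gives
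$$\Phi\ge c\min\{|\zeta_{1j}|,|(H\zeta)_{1j}|\}^2.$$
Let $y_j$ be this minimum with $G_{II}$ in place of $\zeta$. After a sign change, the two normal variables involved have nonnegative correlation, and their variances lie in $[c,C]$. Slepian's inequality gives $P(y_j>y)\ge\exp(-Cy^2)$ for $y\ge1$.

Choose $y^2=(\log p)/(4C)$, and sum $\min\{1,(y_j-y+1)_+\}$ over the null covariates. The sum has mean at least $p^{3/4}/2$. It is a $Cp^{1/2}$-Lipschitz function of $G$, so its variance is at most $Cp$ by the Gaussian Poincaré inequality. It is therefore positive with probability tending to one. Thus $\max_jy_j\ge y-1$, and $\Phi\ge c_1\log p$.

Take $a_0=c_1/(4C_1)$, and apply Lemma 4 with $\nu=(c_1/2)\log p$ and $\varepsilon=1/4$. □

### Proof of Theorem 2

Under (O), $B$ and $H$ are diagonal, and the parts of $G$ belonging to different covariates are independent. For a null covariate $j$, the ratio defining $\Phi$ is
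$$\sum_mf_m\zeta_{mj}^2(w_{mj}-w_{mj}^2/2)\big/|w_j|^{1/2}.\tag{8}$$
Clipping each $w_{mj}$ to $[0,1]$ cannot decrease the numerator or increase the denominator. The supremum over all real $w$ therefore equals the supremum over $[0,1]^M$.

Replace $\zeta$ by $G_{II}$, which changes this supremum by $O(\varepsilon_n)$. It is then at most $\sigma_0$ times a $\chi_M^2$ variable. Using the maximizing $w$ and its leading eigenvector, it is also at least $\sigma_0$ times a $\chi_1^2$ variable. Similarly, $\Psi$ is within $\varepsilon_n$ of $\sigma_1$ times the maximum of $d_n$ independent $\chi_1^2$ variables. Hence
$$\Phi=\{2\sigma_0+o_p(1)\}\log p,\qquad \Psi=\{2\sigma_1a+o_p(1)\}\log p.\tag{9}$$
If $a<a^*$, Lemma 4 applies with $\nu=(\sigma_0+\sigma_1a)\log p$. □

### Proof of Theorem 3

We first verify the properties of $\Gamma$. The process $X$ is continuous, and $X(r)/r\to0$ as $r\to\infty$, so the maximum is attained. Since $P\{X(r)>r\}\to1/2$ as $r\downarrow0$, Blumenthal's zero-one law gives $\Gamma>0$ almost surely. A continuous Gaussian process on $[0,\infty)$ whose increments have nonzero variance almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6).

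Put $k=M-1$, $\varsigma^2=\tau(1-\tau)/f^2$ and $L=\log d_n\asymp\log n$. For a partially active covariate, abbreviate the index $(m_0,j)$ to $j$. The variables $T_j=G_j^2/(2\varsigma^2)$ are independent copies of $T=\chi_1^2/2$, and
$$\psi_j:=2k^{1/2}f\zeta_j^2=2\sigma_1T_j+O(\varepsilon_n).$$
Write $\mu=2\sigma_1\ell$, and define
$$r(\ell)=d_nP(T>\ell)/L,\qquad \hat r(\ell)=\#\{j:T_j>\ell\}/L.$$
Let $\ell_0$ solve $r(\ell_0)=L$, and put $J=\{j:T_j>\ell_0\}$.

The normal tail formula gives $\ell_0=L-O(\log L)$ and $P(\max_jT_j\le L)\to1$. It also shows that only $O_p(L^2)$ of the $T_j$ exceed $\ell_0-1$, and that the hazard rate of $T$ tends to one.

We split the grid into three ranges:

- the *low* range, $\ell<\ell_0$;
- the *middle* range, $\ell\ge\ell_0$ and $\mu<(\log n)^2$;
- the *high* range, $\mu\ge(\log n)^2$.

All points of the first two ranges are regular.

*Step 1. The estimator in the middle range.* For $\mu\le(\log n)^2$, stationarity in coordinate $(m_0,j)$ and Lemma 1 give
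$$\psi_j(1-w_j)=\mu s_j(1+|w_j|/k)^{-1/2}+O(\varepsilon_n),\tag{10}$$
where $s_j$ is a subgradient of $|\cdot|$ at $w_j$.

In the middle range, (9) and $a>a^*$ give $\Phi\le(1-c)\mu$. By (5) with $\mathcal J=\{j\}$ and (8), no null covariate is selected.

For a partially active covariate with $w_j\ne0$, (5) gives $w_j-w_j^2/2>0$, that is, $0<w_j<2$. Then (10) becomes
$$\psi_jq(w_j)=\mu+O(\varepsilon_n),\qquad q(w)=(1-w)(1+w/k)^{1/2},$$
which forces $w_j<1$. If instead $w_j=0$, then (10) gives $\psi_j\le\mu+\varepsilon_n$.

On $[0,1]$, the function $q$ decreases from 1 to 0, with $q'\le-1/2$ and $q'(0)=-1/\beta$. Consequently,
$$x_j\ne0\ \text{ if }T_j>\ell+\varepsilon_n,\qquad x_j=0\ \text{ if }T_j<\ell-\varepsilon_n.\tag{11}$$
Moreover, $x_j=\varsigma\,\mathrm{sign}(G_j)\chi(T_j,\ell)+O(\varepsilon_n)$, where
$$\chi(y,\ell)=(2y)^{1/2}q^{-1}(\ell/y)\ \text{ for }y\ge\ell,\qquad \chi(y,\ell)=0\ \text{ otherwise}.$$

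The variables $\xi_j=\mathrm{sign}(G_j)\rho^{1/2}G_j'/\varsigma$ are independent standard normals, independent of $G$. Only $O_p(L^2)$ coordinates of $x$ are involved, so (2) and (6) give
$$D(\lambda)=f\varsigma^2\Big\{\tfrac12\sum_j\chi(T_j,\ell)^2-\rho^{-1/2}\sum_j\chi(T_j,\ell)\xi_j\Big\}+o_p(1).\tag{12}$$

*Step 2. The limit of the validation curve.* Order $J$ by decreasing $T_j$. Using extra randomness, construct a Brownian motion $W$, independent of $G$, such that the sum of the first $i$ ordered $\xi_j$ equals $L^{1/2}W(i/L)$.

Uniformly for $\ell_0\le\ell\le y\le L$,
$$\partial_y\chi(y,\ell)=\beta(2/L)^{1/2}\{1+o(1)\},\qquad -\frac{d\log r(y)}{dy}=1+o(1).$$
Write $\chi(T_j,\ell)$ and its square as integrals of their derivatives, sum over $j$, and change variables to $r=r(y)$. With $\hat r=\hat r(y)$, we obtain
$$\sum_j\chi(T_j,\ell)\xi_j=2^{1/2}\beta\int_0^{r(\ell)}\{1+o(1)\}\,W(\hat r)\,\frac{dr}{r},$$
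$$\sum_j\chi(T_j,\ell)^2=4\beta^2\int_0^{r(\ell)}\{1+o(1)\}\,\hat r\,\log\frac{r(\ell)}{r}\,\frac{dr}{r}.$$
The $o(1)$ terms are deterministic and uniform, because the integrands vanish for $y>L$.

Since $L\hat r$ is binomial with mean $Lr$,
$$E|\hat r-r|\le(r/L)^{1/2},\qquad E|W(\hat r)|\le r^{1/2},\qquad E|W(\hat r)-W(r)|\le(r/L)^{1/4}.$$
Subtract $X\{r(\ell)\}$ from the first integral and divide by $1+r(\ell)$. Uniformly in $\ell\ge\ell_0$, the absolute value is bounded by a variable with expectation at most
$$\int_0^\infty\frac{o(1)\,r^{1/2}+(r/L)^{1/4}}{r(1+r)}\,dr\to0.$$

For the second integral, note that $\int_0^{r_1}\log(r_1/r)\,dr=r_1$, and that
$$\frac{\log(r_1/r)}{1+r_1}\le4r^{-1/4}(1+r)^{-3/4}\qquad(r\le r_1).$$
The error from replacing $\hat r$ by $r$, divided by $1+r(\ell)$, is thus uniformly bounded by a variable with expectation at most
$$CL^{-1/2}\int_0^\infty\{r(1+r)\}^{-3/4}dr\to0.$$
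Therefore, uniformly in $\ell\ge\ell_0$,
$$\sum_j\chi(T_j,\ell)^2=4\beta^2r(\ell)+o_p\{1+r(\ell)\}.\tag{13}$$

Put $s=2\beta^2\rho\,r(\ell)$. By Brownian scaling, $\tilde X(s)=(2\beta^2\rho)^{1/2}X\{s/(2\beta^2\rho)\}$ has the law of $X$. Equation (12) now reads
$$D(\lambda)=\frac{f\varsigma^2}{\rho}\{s-\tilde X(s)\}+o_p(1+s),\tag{14}$$
uniformly in the middle range.

Let $\Gamma$ and $r^*$ refer to $\tilde X$. Since $h_n\log n\to0$, the grid values of $s$ become dense in $(0,\infty)$. The function in braces grows linearly and has a unique minimizer. Hence the minimum of $D$ over the middle range is
$$-\frac{f\varsigma^2}{\rho}\,\Gamma+o_p(1),$$
and every minimizer has $s=r^*+o_p(1)$.

By monotonicity, $\hat r/r\to1$ in probability uniformly for $r$ in compact subsets of $(0,\infty)$. By (11), such a minimizer has $L\{r^*/(2\beta^2\rho)+o_p(1)\}$ false selections.

*Step 3. The other two ranges.* In the low range, (10) gives, for $j\in J$,
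$$w_j\ge1-\ell_0/T_j-\varepsilon_n\ge\tfrac12q^{-1}(\ell_0/T_j)-\varepsilon_n.$$
Applying (13) at $\ell_0$ gives $\|x\|^2\ge cL$. By Lemma 3, $\hat\lambda$ is not in this range. Together with Step 1 and Lemma 2, this proves (a).

In the high range, every regular $\lambda$ selects correctly. By (7), the minimum of $D$ over these points is
$$-\frac{f\varsigma^2}{\rho}\cdot\frac{(1+\rho)\kappa_n(N_n)_+^2}{2}+o_p(1),\qquad N_n=\frac{e^T(G_I-G_I')}{\{(1+\rho^{-1})e^TV_Ie\}^{1/2}}.\tag{15}$$

*Step 4. Comparison.* Let $e_J$ be the part of $e$ belonging to covariates in $J$. Then $E\|e_J\|^2\le L^2/d_n\to0$, so
$$e^TG'_I=(e-e_J)^TG_I'+o_p(1).$$
Given $G$, the variable $(e-e_J)^TG_I'$ is independent of $W$, and is centered normal with variance $\rho^{-1}e^TV_Ie+o_p(1)$. Also, $W$ is independent of $G$. Hence $(W,N_n)$ converges in law to an independent pair $(W,N)$.

Compare the minima in (14) and (15). The limits tie with probability zero, because $\Gamma>0$ and $N$ is continuous and independent of $\Gamma$. If $2\Gamma<(1+\rho)\kappa N_+^2$, the high range is chosen and selection is correct. Otherwise the middle range is chosen, and Step 2 gives the number of false selections. This proves the limits in (b) and (c).

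The first event requires $N>0$. Since $0<\Gamma<\infty$, its probability lies strictly between $0$ and $1/2$. □
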